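# Chaos and the Long-Time Error of the Euler–Maruyama Method for Free Langevin Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the free stochastic differential equation $dX_t=-\frac12V'(X_t)\,dt+dW_t$ and its $N\times N$ matrix model, where $V$ is a confining polynomial with a regular equilibrium measure $\mu$. An explicit eigenvalue problem on $L_2(\mu\otimes\mu)$ defines a number $\lambda$, and we prove that $\lambda>0$ whenever the support of $\mu$ is disconnected. The top Lyapunov exponent of the matrix model converges to $\lambda$ if $\lambda\ge0$ or if $V''$ is convex. It is negative for large $N$ if $\lambda<0$. For $\lambda>0$ and large $N$, solutions driven by the same noise do not synchronize, although the equation is a gradient system with additive noise. For the free equation started in equilibrium and $\lambda\neq0$, the $L_2$-error of the free Euler–Maruyama method with small step $h$ at grid times $t\ge2$ has exact order $\min\{1,he^{\max(\lambda,0)t}\}$. No method based on the same increments improves on this by more than a constant factor. For the quartic double well, $\lambda$ becomes positive before the support splits.

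**AMS Codes** 46L54, 60B20, 60H10, 37H15, 65C30

## 1 Introduction

Diffusions of large random matrices are described, in the limit of infinite dimension, by free stochastic differential equations (fSDEs). The basic example is the free Langevin equation of Biane and Speicher [6],
$$dX_t=a(X_t)\,dt+dW_t,\qquad a=-\tfrac12V', \tag{1.1}$$
where $W$ is a free Brownian motion and $V$ a potential. Existence theories for more general fSDEs are given in [15] and [14].

Schlüchtermann and Wibmer [22] introduced the free Euler–Maruyama method (fEMM), proved its strong convergence on a fixed interval $[0,T]$, and implemented it with random matrices. Milstein-type and implicit methods followed in [25] and [20]. The convergence of the matrix models on fixed intervals is treated in [24].

These error bounds rest on Gronwall's inequality, so their constants grow exponentially in $T$. Such growth can be excluded for strictly convex $V$, because two solutions with the same noise then approach each other [13]. For non-convex $V$ there are results on the long-time behaviour of the spectral distribution [6, 11]. We know of none which decides whether the solution itself is stable, and hence for how long it can be computed.

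The same question arises for ordinary SDEs. Flandoli, Gess and Scheutzow [12] showed that additive noise synchronizes many gradient systems, among them the radial double well in $\mathbb R^d$. They left open whether their local hypothesis, weak asymptotic stability, holds for every gradient system with additive noise. Positive Lyapunov exponents are known for isotropic flows of potential type in high dimension [3], but there the noise is multiplicative.

This paper treats (1.1) for polynomial potentials with a regular equilibrium measure $\mu$, which is the generic case. Stability is decided by
$$\lambda=\sup_\Psi\left\{\iint\frac{a(x)-a(y)}{x-y}\,\Psi(x,y)^2\,d\mu^{\otimes2}-\frac12\iiint\Big(\frac{\Psi(x,y)-\Psi(z,y)}{x-z}\Big)^2d\mu^{\otimes3}\right\}, \tag{1.2}$$
where $\Psi$ runs over the smooth symmetric functions with $\iint\Psi^2d\mu^{\otimes 2}=1$. A single gap in the support of $\mu$ forces $\lambda>0$.

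In that case $\lambda$ is the limit of the top Lyapunov exponents of the matrix models. It is also the exact rate at which two equilibrium solutions of (1.1) separate. The matrix double well thus answers the question of [12] in the negative.

For the equation started in equilibrium we obtain the error of fEMM up to constant factors. If $\lambda<0$, fEMM has strong order one uniformly in time, with no convexity assumption. If $\lambda>0$, it is accurate until time $\lambda^{-1}\log(1/h)+O(1)$, and no method using the same increments remains accurate longer.

Several ingredients have a history. The operator $\mathcal L$ of Section 4 is the large $N$ generator of eigenvector overlaps [1, 8], and overlaps of two matrices with a common noise are studied in [9]. The kernel in (4.3) is a one-dimensional relative of Mueller's dipole kernel [19]. Computing a Lyapunov exponent from the logarithm of an adapted norm goes back to Khasminskii [16]. Its use for the two-point motion goes back to [4].

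Sections 2 and 3 collect the calculus and the equations. Section 4 studies the eigenvalue problem behind (1.2), and Section 5 builds an adapted norm from its ground state. The main results are proved in Section 6. Section 7 contains examples.

## 2 Free Stochastic Calculus

### 2.1 Free Probability and Overlaps

Let $\mathcal A$ be a von Neumann algebra with a faithful normal tracial state $\varphi$. We write $\|\cdot\|$ for the operator norm, $\|Z\|_2=\varphi(Z^*Z)^{1/2}$, and $\mu_X$ for the spectral distribution of a self-adjoint $X$. For matrices, $\varphi=\frac1N\operatorname{Tr}$. Divided differences are denoted by $f^{[1]}$ and $f^{[2]}$. The positive constants $c,C$ may change from line to line and never depend on $N$, on time, or on the step size.

Let $X,Y$ be self-adjoint. Left multiplication by $X$ and right multiplication by $Y$ commute on $L_2(\varphi)$. We write $\Psi(X,Y)$ for their joint functional calculus, so that $(f\otimes g)(X,Y)Z=f(X)Zg(Y)$. Their joint spectral measure at the vector $1$ is the *overlap measure* $m$, given by
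$$\int f(x)g(y)\,dm=\varphi(f(X)g(Y)).$$
It is a probability measure with marginals $\mu_X$ and $\mu_Y$. With $Z=Y-X$ and $w=y-x$,
$$a(Y)-a(X)=a^{[1]}(X,Y)Z,\quad \varphi(\Psi(X,Y)Z)=\int\Psi w\,dm,\quad\varphi(Z\,\Psi(X,Y)Z)=\int\Psi w^2dm. \tag{2.1}$$

### 2.2 Free Itô Formula

Let $W$ be a free Brownian motion adapted to a filtration $(\mathcal A_t)$, whose increments after time $t$ are jointly free from $\mathcal A_t$. Stochastic integrals have trace zero and obey the product rule [5]
$$dW_t\,A\,dW_t=\varphi(A)\,dt,\qquad A\in\mathcal A_t. \tag{2.2}$$
For a solution of (1.1) and smooth $f$ this gives
$$df(X_t)=f^{[1]}(X_t,X_t)\,dW_t+(\mathcal L_{\mu_{X_t}}f)(X_t)\,dt,\qquad \mathcal L_\nu f(x)=a(x)f'(x)+\int f^{[2]}(x,x,z)\,d\nu(z). \tag{2.3}$$

As in [22], the matrix Brownian motion is $W^N=(B+B^T)/\sqrt{2N}$, where the entries of $B$ are independent real Brownian motions. Its covariance per unit time is $\frac2N\mathrm{Id}$ for the Hilbert–Schmidt inner product. For $W^N$, rule (2.2) has the additional term $\frac1NA^Tdt$.

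We will apply these rules to expressions that are linear in a smooth function $\Psi(x,y)$ which is constant outside a compact set. By Fourier inversion it suffices to compute with products $\Psi=f\otimes g$ of exponentials, since all our bounds are polynomial in the frequencies.

## 3 The Free Langevin Equation and its Approximations

Let $V$ be a real polynomial of even degree $d\geq2$ with positive leading coefficient. Its equilibrium measure $\mu$ minimizes $\int V d\nu-\iint\log|x-y|\,d\nu\,d\nu$ among probability measures. The support $S$ of $\mu$ is a finite union of compact intervals [10]. With $G_\nu(x)=\mathrm{p.v.}\int\frac{d\nu(z)}{x-z}$ we have
$$a+G_\mu=0\quad\text{on }S. \tag{3.1}$$

**Definition 3.1.** $V$ is *regular* if the following two conditions hold.

1. On each component $[\alpha,\beta]$ of $S$, the density of $\mu$ is $\rho(x)=p(x)\sqrt{(x-\alpha)(\beta-x)}$ with $p$ smooth and strictly positive on $[\alpha,\beta]$.
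2. The function $V(x)-2\int\log|x-y|\,d\mu(y)$ attains its minimum only on $S$.

Regularity is generic [17]. We assume it throughout, except at one point of Section 7.2.

Equation (1.1) has a unique global solution, and $X_t$ lies in the von Neumann algebra generated by $X_0$ and $(W_s)_{s\le t}$ [6, 24]. Its spectral distribution solves $\frac d{dt}\int f\,d\nu_t=\int\mathcal L_{\nu_t}f\,d\nu_t$. This equation has a unique solution because $V''$ is bounded below [18]. By (3.1), $\mu_{X_0}=\mu$ therefore implies $\mu_{X_t}=\mu$ for all $t$. We then call $X$ an *equilibrium solution*.

The matrix model is the gradient system
$$dX^N_t=a(X_t^N)\,dt+dW_t^N \tag{3.2}$$
on real symmetric matrices. It is ergodic, with invariant law $\pi_N\propto e^{-\frac N2\operatorname{Tr}V}dX$. We use three standard facts about $X\sim\pi_N$ as $N\to\infty$ (see [2, Section 2.6], [7], [21, Chapter 11]):
$$\mu_X\to\mu\ \text{ and }\max_{x\in\operatorname{spec}X}\operatorname{dist}(x,S)\to0\ \text{ in probability},\qquad\sup_N\mathbb E\|X\|^n<\infty\ \text{ for all }n. \tag{3.3}$$

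**Definition 3.2.** The top Lyapunov exponent of (3.2) is $\lambda_N=\lim_{t\to\infty}\frac1t\log\|\partial X^N_t/\partial X_0^N\|$, where $X_0^N\sim\pi_N$.

By the subadditive ergodic theorem the limit exists almost surely and is deterministic.

**Definition 3.3 (fEMM, [22]).** For a step size $h>0$ put $t_k=kh$, $\overline X_0=X_0$ and
$$\overline X_{k+1}=\overline X_k+h\,a(\overline X_k)+W_{t_{k+1}}-W_{t_k}.$$

## 4 The Eigenvalue Problem

### 4.1 The Ground State

Put $\mathcal L=\mathcal L_\mu$. Let $\langle\cdot,\cdot\rangle$ denote the inner product of $L_2(\mu)$ or $L_2(\mu\otimes\mu)$. By (3.1), for $f,g\in C^\infty(S)$ and $x\in S$,
$$\mathcal Lf(x)=\mathrm{p.v.}\!\int\frac{f(z)-f(x)}{(z-x)^2}\,d\mu(z),\qquad\langle g,\mathcal Lf\rangle=-\frac12\iint f^{[1]}g^{[1]}\,d\mu\,d\mu. \tag{4.1}$$
Since $\rho$ is Hölder continuous, the integrals truncated to $|x-z|>\varepsilon$ converge boundedly. This justifies the symmetrizations here and below. Define
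$$\mathcal M=\mathcal L+a',\qquad\mathcal M_2=\mathcal M_x+\mathcal M_y,\qquad\mathcal H=\mathcal L_x+\mathcal L_y+2a^{[1]}(x,y), \tag{4.2}$$
where the subscripts $x,y$ indicate the variable on which an operator acts.

**Lemma 4.1.** The operators $\mathcal L,\mathcal M$ on $C^\infty(S)$ and $\mathcal M_2,\mathcal H$ on $C^\infty(S^2)$ are essentially self-adjoint and bounded above, with compact resolvents. Their eigenfunctions are smooth, and their resolvents and semigroups preserve smoothness. The largest eigenvalue $\kappa$ of $\mathcal M$ is negative.

*Proof.* We have $\int f^{[2]}(x,x,z)\,d\mu(z)=(fG_\mu-G_{f\mu})'(x)$. Hence (3.1) gives, in the interior of $S$,
$$\mathcal Mf=-(G_{f\mu})'.$$
By Plancherel's theorem, $\langle f,\mathcal Mf\rangle=-\frac12\int|\xi|\,|\widehat{f\rho}(\xi)|^2d\xi$. This is negative for $f\ne0$.

Parametrize a component of $S$ by $x=x_0+\ell\cos\theta$, and extend $F=f\rho$ to an odd function of $\theta$ on the circle. Then $f$ is smooth on the closed component if and only if $F$ is smooth. The component contributes $\int_0^\pi F^2p^{-1}d\theta$ to $\langle f,f\rangle$.

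The principal value transform of $\sin n\theta$ on the component is $\pi\cos n\theta$. In terms of $F$, therefore, $\mathcal M$ is the sum of $-\pi p\,|\partial_\theta|$ and an operator with smooth kernel, which comes from the other components. So $\mathcal M$ is self-adjoint on the odd Sobolev space $H^1$ of these circles. By induction, $\operatorname{Dom}\mathcal M^n=H^n$.

As $\mathcal M\le0$, the domain of $\mathcal M_2^n$ is $\operatorname{Dom}\mathcal M_x^n\cap\operatorname{Dom}\mathcal M_y^n$. This is the space of $H^n$ functions on the corresponding tori that are odd in each variable. The operators $\mathcal L$ and $\mathcal H$ differ from $\mathcal M$ and $\mathcal M_2$ by smooth multipliers, so their powers have the same domains. All assertions now follow from the Rellich and Sobolev embeddings. ∎

Let $2\lambda$ be the largest eigenvalue of $\mathcal H$.

**Lemma 4.2.** There is a smooth symmetric $\Psi$, strictly positive on $S^2$, with $\mathcal H\Psi=2\lambda\Psi$. In particular, $\lambda$ is given by (1.2).

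*Proof.* Let $\Psi_0$ be a real top eigenfunction. Passing to $(\Psi_0^2+\varepsilon)^{1/2}$ does not increase the absolute value of any difference quotient. By (4.1), the Rayleigh quotients of these functions tend to $2\lambda$ as $\varepsilon\to0$. Hence $|\Psi_0|$ is a top eigenfunction, and so is $\Psi(x,y)=|\Psi_0(x,y)|+|\Psi_0(y,x)|$.

Suppose that $\Psi(x,y)=0$. The eigenvalue equation at this point reads
$$\int\frac{\Psi(z,y)}{(z-x)^2}\,d\mu(z)+\int\frac{\Psi(x,z)}{(z-y)^2}\,d\mu(z)=0.$$
Thus $\Psi(\cdot,y)=0$. Repeating the argument at every point $(z,y)$ gives $\Psi=0$, a contradiction. ∎

### 4.2 The Sign of $\lambda$

For $x\ne y$ in $S$, (3.1) gives $a^{[1]}(x,y)=\mathrm{p.v.}\int\frac{d\mu(z)}{(x-z)(y-z)}$. Insert this and (4.1) into (4.2). For smooth $\Xi$ and $\Phi=(x-y)^2\,\Xi$ we obtain
$$\mathcal H\Xi(x,y)=\mathrm{p.v.}\!\int\frac{\Phi(x,z)+\Phi(z,y)-\Phi(x,y)}{(x-z)^2(y-z)^2}\,d\mu(z). \tag{4.3}$$

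**Theorem 4.1.** Let $V$ be regular.

1. If $S$ is disconnected, then $\lambda>0$.
2. If $V''$ is convex and $d\ge4$, then $\lambda>\kappa$.

*Proof.* (1) Fix a gap of $S$. Let $\Phi_*(x,y)=1$ if $x$ and $y$ lie on different sides of it, and $\Phi_*(x,y)=0$ otherwise. Then $\Psi_*=\Phi_*/(x-y)^2$, set to zero on the diagonal, is smooth on $S^2$.

The function $\Phi_*$ satisfies the triangle inequality. The inequality is strict when $x,y$ lie on one side of the gap and $z$ on the other. By (4.3), $\mathcal H\Psi_*$ is nonnegative and not identically zero. Consequently
$$2\lambda\langle\Psi,\Psi_*\rangle=\langle\Psi,\mathcal H\Psi_*\rangle>0.$$

(2) We have $\mathcal H=\mathcal M_2+U$ with $U=2a^{[1]}(x,y)-a'(x)-a'(y)$. Since $a'$ is concave and not affine, $U$ is a nonnegative, nonzero polynomial. For a normalized top eigenfunction $g$ of $\mathcal M$ we get $2\lambda\ge\langle g\otimes g,\mathcal H(g\otimes g)\rangle>2\kappa$. ∎

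*Remark 1.* The quantity $\varphi(Z\,\Psi_*(X,X)Z)$ is the squared norm of the derivative, in direction $Z$, of the spectral projection onto one side of the gap. The instability is thus one of eigenspaces. Perturbations of the spectral distribution are governed by $\mathcal M$ and decay.

## 5 Itô Formula for an Adapted Norm

### 5.1 Construction

Call $\gamma$ *admissible* if $\gamma\ge\lambda$ and $\gamma>\kappa$, and fix such a number. With $\Psi$ from Lemma 4.2 put
$$\psi(x)=\Psi(x,x),\qquad K(x,x')=\frac{\psi(x)+\psi(x')-2\Psi(x,x')}{(x-x')^2},\qquad\Gamma=(2\gamma-\mathcal M_2)^{-1}K. \tag{5.1}$$
The kernel $K$ is a mixed divided difference of $\Psi$. Hence $K$ and $\Gamma$ are smooth and symmetric.

Extend $\Gamma$ to a symmetric function in $C_c^\infty(\mathbb R^2)$. Extend $\Psi$ to a smooth, symmetric, strictly positive function that is constant outside a compact set. This also extends $\psi$ and $K$.

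**Lemma 5.1.** There are $c>0$ and a weak neighbourhood $\mathcal U$ of $\mu$ with the following property. If $(x,w)$ is a pair of real random variables, $w$ is square integrable, the law of $x$ lies in $\mathcal U$, and $(x',w')$ is an independent copy, then
$$\mathbb E\,\psi(x)w^2+\mathbb E\,\Gamma(x,x')ww'\ge c\,\mathbb Ew^2 .$$

*Proof.* Consider the form $\mathcal E(u)=\langle\psi u,u\rangle+\langle\Gamma,u\otimes u\rangle$ on $L_2(\mu)$. For smooth $u$ we claim that
$$\langle K,u\otimes u\rangle-2\langle\psi u,\mathcal Mu\rangle+\int(\mathcal H\Psi)(x,x)u(x)^2d\mu=\iint\Psi\,(u^{[1]})^2d\mu\,d\mu. \tag{5.2}$$
The terms containing $a'$ cancel. By (4.1), the rest of the left side is the integral of $(x-z)^{-2}$ times
$$2(\psi(x)-\Psi)u(x)u(z)-2\psi(x)u(x)(u(z)-u(x))+2(\Psi-\psi(x))u(x)^2,$$
where $\Psi=\Psi(x,z)$. This expression equals $2\Psi\,u(x)(u(x)-u(z))$, and symmetrization gives (5.2).

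Let $u_t=e^{t\mathcal M}u$. From (5.1), (5.2) and $\mathcal H\Psi=2\lambda\Psi$ we obtain
$$\frac d{dt}\mathcal E(u_t)=2\gamma\,\mathcal E(u_t)-2(\gamma-\lambda)\langle\psi u_t,u_t\rangle-\iint\Psi\,(u_t^{[1]})^2d\mu\,d\mu .$$
Since $\gamma>\kappa$, we have $e^{-\gamma t}u_t\to0$. Therefore
$$\mathcal E(u)=\int_0^\infty e^{-2\gamma t}\Big[2(\gamma-\lambda)\langle\psi u_t,u_t\rangle+\iint\Psi\,(u_t^{[1]})^2d\mu\,d\mu\Big]dt\ge0. \tag{5.3}$$

The operator of $\mathcal E$ is a compact perturbation of multiplication by $\psi>0$. If $\mathcal E$ were not coercive, this operator would have a null vector $u\neq0$, which is smooth because $\Gamma$ is. By (5.3), $\gamma=\lambda$ and every $u_t$ is constant. Then $a'=\mathcal M1$ is constant, so that $\lambda=a'=\kappa$. This contradicts $\gamma>\kappa$.

If $x$ has law $\mu$, write $w=u(x)+w^\perp$ with $u(x)=\mathbb E[w\mid x]$. The left side in the lemma equals $\mathcal E(u)+\mathbb E\,\psi(x)(w^\perp)^2$, and the claim follows.

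For other laws put $v=\sqrt{\psi(x)}\,w$ and $\widetilde\Gamma=\Gamma/\sqrt{\psi\otimes\psi}$. The left side becomes $\mathbb Ev^2+\mathbb E\,\widetilde\Gamma(x,x')vv'$. If $\mathcal U$ is small, there is, on an enlarged probability space, a variable $\tilde x$ of law $\mu$ which is close to $x$ in probability. Replacing $x$ by $\tilde x$ while keeping $v$ changes the expression by at most
$$\|\widetilde\Gamma(x,x')-\widetilde\Gamma(\tilde x,\tilde x')\|_{L_2}\,\mathbb Ev^2.$$
The first factor is small because $\widetilde\Gamma$ is bounded and uniformly continuous. ∎

### 5.2 The Free Equation

Let $X$ be an equilibrium solution. Let $Y$ be an adapted self-adjoint process with $\|Y_t\|\le R$ and
$$dY=(a(Y)+E)\,dt+dW+\sum_jB_j\,dW\,D_j,\qquad\|E\|+\sum_j\|B_j\|\|D_j\|\le\eta\le1. \tag{5.4}$$
The sum is finite, and the coefficients are adapted and piecewise continuous. Put $Z=Y-X$ and $r=\|Z\|_2$, and let $\sigma$ be the largest distance from a point of $\operatorname{spec}Y$ to $S$. With the overlap measure $m$ of $(X,Y)$ define
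$$Q_1=\int\Psi(x,y)\,w^2dm,\qquad Q_2=\iint\Gamma(x,x')\,ww'\,dm\,dm',\qquad Q=Q_1+Q_2 .$$

**Lemma 5.2.** There is $\delta>0$ such that $cr^2\le Q\le Cr^2$ whenever $r\le\delta$. Moreover, at almost every time,
$$\Big|\frac{dQ}{dt}-2\lambda Q_1-2\gamma Q_2\Big|\le C\big((r+\sigma)r^2+\eta r+\eta^2\big). \tag{5.5}$$
The constants depend only on $V$, $\gamma$ and $R$.

*Proof.* The upper bound on $Q$ is clear. For the lower bound write $w=w_0+w_1$ with $w_0=w1_{|w|\le\varepsilon}$. Then $\int|w_1|\,dm\le r^2/\varepsilon$, and $|\Psi(x,y)-\psi(x)|\le C\varepsilon$ where $|w|\le\varepsilon$. Lemma 5.1 applied to $(x,w_0)$ yields
$$Q\ge c\int w_1^2\,dm+c\int w_0^2\,dm-C\varepsilon r^2-Cr^3/\varepsilon .$$
Choose first $\varepsilon$ and then $\delta$ small.

For (5.5), first let $\eta=0$. Then $dZ=a^{[1]}(X,Y)Z\,dt$. For a product $f\otimes g$, formulas (2.1)–(2.3) give
$$\begin{aligned}\frac d{dt}\varphi\big(Zf(X)Zg(Y)\big)={}&\int\big(\mathcal L_\mu f\otimes g+f\otimes\mathcal L_{\mu_Y}g+2a^{[1]}f\otimes g\big)w^2\,dm\\&+\iint f^{[1]}(x,x')\,g^{[1]}(y,y')\,ww'\,dm\,dm'.\end{aligned} \tag{5.6}$$
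The last term is the bracket of $df(X)$ and $dg(Y)$. It is a product of two traces, each containing one factor $Z$.

In (5.6) we replace $\mu_Y$ by $\mu$, and $g^{[1]}(y,y')$ by $g^{[1]}(x,x')$. Each replacement costs $O(r^3)$, since $\int|w|\,dm\le r$. On the support of $m$ we have $\mathcal H\Psi=2\lambda\Psi+O(\sigma)$. Thus
$$\frac{dQ_1}{dt}=2\lambda Q_1+\iint K(x,x')\,ww'\,dm\,dm'+O((r+\sigma)r^2).$$

Next,
$$\frac d{dt}\varphi(f(X)Z)=\int\big(\mathcal Lf(x)+f(x)a^{[1]}(x,y)\big)w\,dm=\int\mathcal Mf(x)\,w\,dm+O(r^2).$$
It follows that $\frac{d}{dt}Q_2=\iint\mathcal M_2\Gamma\,ww'\,dm\,dm'+O(r^3)$. Since $K+\mathcal M_2\Gamma=2\gamma\Gamma$ on $S^2$, this proves (5.5) for $\eta=0$.

For $\eta>0$ the product rule produces additional terms. Each is a product of traces and contains at least one of the perturbations in (5.4). If no factor $Z$ is differentiated, the term is $O(\eta r^2)$. If one is, it is $O(\eta r)$. If both are, it is $O(\eta^2)$. As $r$ is bounded, (5.5) follows. ∎

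### 5.3 The Matrix Model

Let $X,Z$ be real symmetric matrices and $r=\|Z\|_2$. Write $Z_{ij}$ for the entries of $Z$ in an eigenbasis of $X$ with eigenvalues $x_i$. Put
$$Q_1=\frac1N\sum_{i,j}\Psi(x_i,x_j)Z_{ij}^2,\qquad Q_2=\frac1{N^2}\sum_{i,j}\Gamma(x_i,x_j)Z_{ii}Z_{jj},\qquad Q=Q_1+\chi(X)Q_2 .$$
Here $\chi\in[0,1]$ is a fixed smooth function of finitely many statistics $\varphi(f_j(X))$ with $f_j\in C_c^\infty(\mathbb R)$. It is chosen to vanish unless $\mu_X\in\mathcal U$, and to equal $1$ when $\mu_X$ lies in a smaller neighbourhood of $\mu$.

Apply Lemma 5.1 to $(x_i,Z_{ii})$ with $i$ uniformly distributed. This shows that $cr^2\le Q\le Cr^2$ for all $X$ and $Z$.

**Lemma 5.3.** Let $X$ solve (3.2), and let $dZ=a^{[1]}(X,X)Z\,dt$ with $Z_0\ne0$. Then $d\log Q=b_t\,dt+dM_t$, where $M$ is a martingale with $d\langle M\rangle_t\le\frac CN\,dt$. There are functions $e_N\ge0$ with $\int e_N\,d\pi_N\to0$ such that
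$$b_t\le2\gamma+e_N(X_t),\qquad\text{and, if }\gamma=\lambda,\qquad b_t\ge2\lambda-e_N(X_t).$$

*Proof.* The forms $Q_1$ and $Q_2$ are superpositions of the expressions $\varphi(Zf(X)Zg(X))$ and $\varphi(f(X)Z)\,\varphi(g(X)Z)$. We have
$$\|f^{[1]}(X,X)A\|_{HS}\le\|f'\|_\infty\|A\|_{HS},\qquad|\varphi(ZAZB)|\le r^2\|A\|_{HS}\|B\|.$$
Hence the Hilbert–Schmidt gradients in $X$ of $Q_1$, $\varphi(f(X)Z)$ and $\chi$ are $O(r^2)$, $O(r)$ and $O(1)$. The noise has covariance $\frac2N\mathrm{Id}$. So $d\langle Q\rangle\le Cr^4N^{-1}dt$, and brackets between different traces contribute $O(r^2/N)$ to the drift of $Q$. The transposition term in the product rule also contributes $O(r^2/N)$.

The remaining terms are computed as in (5.6), with $Y=X$. Let $\widehat{\mathcal H}$ and $\widehat{\mathcal M}_2$ be the operators (4.2) with $\mathcal L_{\mu_X}$ in place of $\mathcal L$. The drift of $Q_1+Q_2$ is
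$$\frac1N\sum_{i,j}\widehat{\mathcal H}\Psi(x_i,x_j)Z_{ij}^2+\frac1{N^2}\sum_{i,j}(K+\widehat{\mathcal M}_2\Gamma)(x_i,x_j)Z_{ii}Z_{jj}+O(r^2/N).$$

Suppose that $\mu_X\to\mu$ and that the spectrum of $X$ approaches $S$. Then eventually $\chi=1$ near $X$, and this drift equals $2\lambda Q_1+2\gamma Q_2+o(1)r^2$ uniformly in $Z$. For arbitrary $X$, the drift of $Q$ is bounded by $C(1+\|X\|)^dr^2$. By (3.3), the function
$$e_N(X)=\sup_{Z\neq0}\big|b-(2\lambda Q_1+2\gamma\chi Q_2)/Q\big|$$
therefore tends to zero in $L_1(\pi_N)$. The quotient in this formula is at most $2\gamma$, with equality if $\gamma=\lambda$. ∎

## 6 Stability and Convergence Results

### 6.1 Lyapunov Exponent of the Matrix Model

**Theorem 6.1.** Let $V$ be regular.

1. We have $\limsup_N\lambda_N\le\max(\lambda,\kappa)$. In particular, $\lambda_N<0$ for large $N$ if $\lambda<0$.
2. If $\lambda>\kappa$, then $\lambda_N\to\lambda$. This applies if $\lambda\ge0$, and hence whenever $S$ is disconnected. The convergence also holds whenever $V''$ is convex.
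3. Let $\lambda>0$ and let $N$ be sufficiently large. If $X,Y$ solve (3.2) with the same noise and distinct deterministic initial values, then
$$\lim_{\varepsilon\to0}\ \sup_{t\ge1}\ \mathbb P\big(\|X_t-Y_t\|\le\varepsilon\big)=0 .$$

*Proof.* The derivative of the flow in a direction $Z_0$ is the process $Z$ of Lemma 5.3. We have $M_t/t\to0$ almost surely, and $Q$ is comparable to $r^2$. Apply the ergodic theorem to $e_N(X_t)$ and let $Z_0$ run through a basis. This gives
$$\lambda_N\le\gamma+\tfrac12\int e_N\,d\pi_N$$
for every admissible $\gamma$, which proves (1).

If $\lambda>\kappa$, we take $\gamma=\lambda$ and obtain the matching lower bound. The cases listed in (2) follow from $\kappa<0$ and Theorem 4.1. For quadratic $V$ we have directly $\lambda_N=a'=\lambda$.

For (3) take $\gamma=\lambda$ and $Z=Y-X$. This process never vanishes, because the drift is locally Lipschitz and the noise cancels. For $\|Z\|\le1$,
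$$\|a(X+Z)-a(X)-a^{[1]}(X,X)Z\|_2\le C(1+\|X\|)^d\,\|Z\|\,r.$$
By Lemma 5.3, whenever $\|Z\|\le\varepsilon_0\le1$ the drift of $\log Q$ is at least
$$\underline b(X)=2\lambda-e_N(X)-C\varepsilon_0(1+\|X\|)^d .$$
The bound on $\langle M\rangle$ holds at all times.

Fix $N$ large and $\varepsilon_0$ small, so that $\int\underline b\,d\pi_N>\lambda$. Choose $Q_*>0$ such that $Q\le Q_*$ implies $\|Z\|\le\varepsilon_0$. Consider the last time in $[1,t]$ at which $Q\ge Q_*$, or time $1$ if there is none. We find
$$\log Q(t)\ge\log\min\{Q_*,Q(1)\}-\sup_{1\le s\le t}\int_s^t(\lambda-\underline b(X_u))\,du-\sup_{1\le s\le t}\big(M_s-M_t-\lambda(t-s)\big).$$
It remains to show that both suprema are tight, uniformly in $t$.

For the stationary process, the first supremum is dominated in law by $\sup_{s\geq0}\int_{-s}^0(\lambda-\underline b(X_u))\,du$. This is finite by the ergodic theorem. The law of $(X_u)_{u\ge1}$ is absolutely continuous with respect to the stationary law, so tightness carries over.

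For the second supremum, split the range of $s$ into the pieces $j\le t-s\le j+1$. By the exponential martingale inequality, it exceeds a level $A>0$ with probability at most
$$\sum_{j\ge0}2\exp\big(-c(A+\lambda j)^2/(j+1)\big).$$
This tends to zero as $A\to\infty$. ∎

*Remark 2.* By (3), there is no event of positive probability on which two distinct trajectories approach each other in probability along a deterministic sequence of times. This excludes weak asymptotic stability, and with it synchronization, in the sense of [12].

### 6.2 Separation of Free Solutions

**Theorem 6.2.** Let $V$ be regular and $\lambda>0$. Let $X,Y$ be equilibrium solutions of (1.1) with the same filtration and the same $W$. Then $r_t=\|X_t-Y_t\|_2$ satisfies
$$c\min\{1,r_0e^{\lambda t}\}\le r_t\le C\min\{1,r_0e^{\lambda t}\},\qquad t\ge0,$$
with constants depending only on $V$.

*Proof.* By Gronwall's inequality, $r$ vanishes either identically or nowhere. Assume the latter, and apply Lemma 5.2 with $\gamma=\lambda$ and $\sigma=\eta=0$. While $r\le\delta$ we have
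$$\Big|\frac d{dt}Q^{-1/2}+\lambda Q^{-1/2}\Big|\le C.$$
On every interval $[s,t]$ on which $r\le\delta$, it follows that
$$\big|Q(t)^{-1/2}-e^{-\lambda(t-s)}Q(s)^{-1/2}\big|\le C/\lambda. \tag{6.1}$$

For the lower bound we may assume $r_t<\delta$. Apply (6.1) with $s$ the last time before $t$ at which $r=\delta$, or with $s=0$ if there is none.

For the upper bound we may assume $r_0<\delta$. Since $Q$ is bounded, (6.1) with $s=0$ gives $r_t\le Cr_0e^{\lambda t}$ until $r$ first reaches $\delta$. After that time $r_0e^{\lambda t}\ge c$, and the claim follows because $r$ is bounded. ∎

### 6.3 Strong Error of fEMM for Large Times

Let $\mathcal D_h$ be the von Neumann algebra generated by $X_0$ and all $W_{t_k}$. It contains the output of every method that uses only the initial value and the increments. Write $\lambda^+=\max(\lambda,0)$.

**Theorem 6.3.** Let $V$ be regular with $\lambda\ne0$, and let $X$ be an equilibrium solution. There are $c,C,h_0>0$, depending only on $V$, such that for all $h\le h_0$ and $t_k\ge2$,
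$$c\min\{1,he^{\lambda^+t_k}\}\le\inf_{D\in\mathcal D_h}\|X_{t_k}-D\|_2\le\|X_{t_k}-\overline X_k\|_2\le C\min\{1,he^{\lambda^+t_k}\}.$$

*Remark 3.* For $\lambda>0$, a small accuracy $\varepsilon$ at time $T$ thus requires of the order of $Te^{\lambda T}/\varepsilon$ equidistant steps. The difference $X_{t_k}-\overline X_k$ is bounded in operator norm by Lemma A.1. So in the $L_1(\varphi)$-norm used in [22] as well, fEMM converges uniformly in time if $\lambda<0$ and does not if $\lambda>0$.

*Proof of the upper bound.* For $t\in[t_k,t_{k+1}]$ put
$$\widetilde X_t=\overline X_k+(t-t_k)a(\overline X_k)+W_t-W_{t_k},\qquad Y_t=\widetilde X_t-(t_{k+1}-t)\big(a(\widetilde X_t)-a(\overline X_k)\big).$$
The process $Y$ is continuous, $Y_{t_k}=\overline X_k$, and
$$dY_t=a(\widetilde X_t)\,dt+dW_t-(t_{k+1}-t)\,d\big[a(\widetilde X_t)\big]. \tag{6.2}$$
By Lemma A.1, $\widetilde X$ and $Y$ are bounded uniformly in time. As $a$ is a polynomial, (6.2) has the form (5.4) with $\eta=Ch$.

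Put $\zeta_t=h+\sup_{s\le t}r_s$. Decrease $\delta$ and $h_0$ so that Lemma A.2 applies up to the first time $T_\delta$ at which $r=\delta$. Then $\sigma\le\zeta^{1/3}$, and (5.5) gives
$$\frac{dQ}{dt}\le2\gamma Q+C\big(\zeta^{1/3}r^2+hr+h^2\big)\quad\text{on }[0,T_\delta),\qquad Q(0)=0. \tag{6.3}$$

If $\lambda<0$, choose an admissible $\gamma<0$. For small $\delta$ and $h_0$, (6.3) implies $\frac{d}{dt}Q\le\gamma Q+Ch^2$. Hence $r\le Ch$ on $[0,T_\delta)$, and $T_\delta=\infty$ for small $h$.

If $\lambda>0$, choose $\gamma=\lambda$. The function $v(t)=(h^2+\sup_{s\le t}Q(s))^{1/2}$ is comparable to $\zeta_t$. By (6.3),
$$v'\le\lambda v+Cv^{4/3}+C_1h\quad\text{almost everywhere}.$$
So $u=v+C_1h/\lambda$ satisfies $u'\le\lambda u+Cu^{4/3}$ and $u(0)\le Ch$. Integration gives
$$u(0)^{-1/3}e^{-\lambda t/3}\le u(t)^{-1/3}+C/\lambda\le C'u(t)^{-1/3},$$
where the last step uses that $u$ is bounded. Thus $r_t\le Che^{\lambda t}$ up to time $T_\delta$. Afterwards $he^{\lambda t}\ge c$, and the bound holds because $r$ is bounded. ∎

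*Proof of the lower bound.* We may assume that the algebra and its filtration are generated by $X_0$ and $W$.

For $n\ge1$, reflect the Brownian bridges of the first $n$ steps. That is, consider the orthogonal map of $L_2(\mathbb R_+)$ which is $-1$ on the functions supported in $[0,t_n]$ with mean zero on every step, and $+1$ on their orthogonal complement. By the free Gaussian functor [23], it induces a trace-preserving automorphism $\alpha_n$ that fixes $X_0$.

This automorphism fixes $\mathcal D_h$ and the increments of $W$ after $t_n$. It preserves $\mathcal A_t$ for $t\ge t_n$. Hence
$$2\|X_t-D\|_2\ge\|X_t-\alpha_nX_t\|_2\qquad\text{for all }D\in\mathcal D_h. \tag{6.4}$$

We claim that
$$\|X_{t_n}-\alpha_nX_{t_n}\|_2\ge ch\qquad\text{if }t_n\ge1\text{ and }h\le1. \tag{6.5}$$
Applying (2.3) to the eigenfunctions of $\mathcal L$ shows that $\varphi(f(X_t)g(X_s))=\langle e^{(t-s)\mathcal L}f,g\rangle$ for $s\le t$. Put $F(s)=\varphi(X_{t_n}W_s)$ for $s\le t_n$. From $W_s=X_s-X_0-\int_0^sa(X_u)\,du$ and $\mathcal L\,\mathrm{id}=a$ we get
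$$F'(s)=-2\langle e^{(t_n-s)\mathcal L}\mathrm{id},a\rangle,\qquad F''(s)=2\langle e^{(t_n-s)\mathcal L}a,a\rangle .$$
Since $\mathcal L\le0$, we have $F''(s)\ge2\langle e^{2\mathcal L}a,a\rangle>0$ for $t_n-s\le2$.

Let $\Theta$ be the sum of $W_{t_j}+W_{t_{j+1}}-2W_{t_j+h/2}$ over the last $\lceil1/h\rceil$ steps before $t_n$. Then $\|\Theta\|_2^2\le2$ and $\alpha_n\Theta=-\Theta$. Each step contributes a second difference of $F$, of size at least $ch^2$, to $\varphi(X_{t_n}\Theta)$. Therefore
$$\varphi\big((X_{t_n}-\alpha_nX_{t_n})\Theta\big)=2\varphi(X_{t_n}\Theta)\ge ch,$$
and (6.5) follows.

If $\lambda<0$, combine (6.4) and (6.5) with $n=k$. If $\lambda>0$, take $n=\lceil1/h\rceil$, so that $1\le t_n\le2$. From time $t_n$ on, $X$ and $\alpha_nX$ are equilibrium solutions with the same filtration and the same noise. Theorem 6.2 and (6.5) give
$$\|X_t-\alpha_nX_t\|_2\ge c\min\{1,he^{\lambda t}\}\qquad\text{for }t\ge2.$$
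Now use (6.4). ∎

## 7 Examples

### 7.1 Free Ornstein–Uhlenbeck Equation

For $a(x)=\theta x$ with $\theta<0$ we have $\Psi=1$ and $\lambda=\kappa=\lambda_N=\theta$. For the equilibrium solution, fEMM has exact strong order one, uniformly in time. Order one was observed numerically on a finite interval, for $\theta=1$, in [22].

### 7.2 The Quartic Double Well

Let $V(x)=\frac14x^4+\frac\tau2x^2$, which is non-convex for $\tau<0$. The equilibrium measure is explicit (see [11]), and $V$ is regular for $\tau\ne-2$. For $\tau<-2$ the support has two components. For $\tau\ge-2$ it is an interval, and
$$\rho(x)=\frac{1}{2\pi}(x^2+\tau+2q)\sqrt{4q-x^2},\qquad\text{where }q>0,\quad3q^2+\tau q=1 .$$
Since $V''$ is convex, $\lambda_N\to\lambda$ for every $\tau\ne-2$.

**Theorem 7.1.** For this potential the following hold.

1. $\lambda<0$ if $\tau>-1/\sqrt2$.
2. $\lambda>0$ if $\tau<-2$.
3. There is $\tau_1>-2$ such that $\lambda>0$ for $-2<\tau<\tau_1$, although $S$ is then connected.

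*Proof.* (1) Let $g(x)=(x^2+\tau+2q)^{-1}$. Then $G_{g\mu}(x)=x/2$ on $S$. Hence $\mathcal Mg=-\frac12$, that is, $\mathcal Lg=(x^2-q)g$. Concavity of the square root and (4.1) give $\mathcal L\sqrt g\le\frac12(x^2-q)\sqrt g$.

Since $2a^{[1]}=-(x^2+xy+y^2+\tau)$, the function $\Xi=\sqrt{g\otimes g}$ satisfies
$$\mathcal H\Xi\le-\big(\tfrac12(x+y)^2+q+\tau\big)\Xi .$$
Pairing with $\Psi$ shows that $2\lambda\le-(q+\tau)=(2q^2-1)/q$. The right side is negative exactly when $\tau>-1/\sqrt2$.

(2) This is Theorem 4.1.

(3) For a fixed smooth function on $\mathbb R^2$, the expression in braces in (1.2) is continuous in $\tau\ge-2$. It suffices to make it positive at $\tau=-2$. There $\rho(x)=x^2\sqrt{4-x^2}/2\pi$. Formulas (4.1) and (4.3) remain valid, as they use only (3.1) and the Hölder continuity of $\rho$.

Let $\Psi_*=1_{xy<0}/(x-y)^2$. By (4.3), $\mathcal H\Psi_*=0$ at every point with $xy<0$. Let $\omega$ be smooth and even, with $0\le\omega\le1$ and $|\omega'|\le2/\varepsilon$, equal to $0$ on $[-\varepsilon,\varepsilon]$ and to $1$ outside $[-2\varepsilon,2\varepsilon]$.

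The function $\Psi_\varepsilon=(\omega\otimes\omega)\Psi_*$ is smooth. Commuting $\omega$ with $\mathcal L$ and symmetrizing gives
$$\langle\Psi_\varepsilon,\mathcal H\Psi_\varepsilon\rangle=-\iiint\omega(y)^2\,\Psi_*(x,y)\Psi_*(z,y)\,\omega^{[1]}(x,z)^2\,d\mu^{\otimes3}.$$
By symmetry it suffices to consider $0<x\le z$. The integral over $y$ is then at most $C/z$, and $\omega^{[1]}(x,z)^2\le Cz^{-2}1_{x\le2\varepsilon}$. So the triple integral is at most $C\int_0^{2\varepsilon}x^2\log(2/x)\,dx$, which tends to zero with $\varepsilon$.

Now take a smooth symmetric $\Xi\ge0$, not identically zero, with support in $(1,2)^2$. On $\{xy<0\}$ we have $\mathcal H\Xi\ge0$, with strict inequality on an open set. Thus $\langle\Psi_\varepsilon,\mathcal H\Xi\rangle\ge c$ for all small $\varepsilon$, and for $s>0$
$$\langle\Psi_\varepsilon+s\Xi,\mathcal H(\Psi_\varepsilon+s\Xi)\rangle\ge-o(1)+2cs-Cs^2\qquad(\varepsilon\to0).$$
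This is positive if first $s$ and then $\varepsilon$ are chosen small. ∎

## 8 Conclusions

For a regular polynomial potential with $\lambda\neq0$, the sign of the number (1.2) is the sign of the top Lyapunov exponent of large matrix models. For equilibrium solutions it also decides whether fEMM converges uniformly in time. A gap in the spectrum always produces chaos. The exponential growth of the strong error is then a property of the equation and cannot be removed by another method based on the increments.

Several cases remain open. When $\lambda\le\kappa<0$ and $V$ is not quadratic, we have proved only an upper bound for $\lambda_N$. Theorem 6.3 does not cover $\lambda=0$, initial values out of equilibrium, or multiplicative noise. For the double well we have not determined the sign of $\lambda$ between $\tau_1$ and $-1/\sqrt2$.

## Appendix A. Location of the Spectrum of fEMM

**Lemma A.1.** Let $\mu_{X_0}=\mu$. There are $R,h_0>0$, depending only on $V$, such that $\|\overline X_k\|\le R$ for all $k$ and all $h\le h_0$.

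*Proof.* Let $\Lambda=\max_{[-R,R]}|a'|$. The function $b(x)=a(x)+\Lambda x$ is nondecreasing on $[-R,R]$. For large $R$ we have $\Lambda\ge c$ and $\min\{-a(R),a(-R)\}\ge c\Lambda R$, with $c$ independent of $R$. Hence $|b|\le(1-c)\Lambda R$ on $[-R,R]$.

For $\vartheta=1-h\Lambda\in[0,1)$ we have
$$\overline X_k=\vartheta^kX_0+\sum_{j<k}\vartheta^{k-1-j}\big(h\,b(\overline X_j)+W_{t_{j+1}}-W_{t_j}\big).$$
The noise part is semicircular with variance at most $1/\Lambda$. If $\|\overline X_j\|\le R$ for all $j<k$, then
$$\|\overline X_k\|\le\max\{\|X_0\|,(1-c)R\}+2/\sqrt\Lambda.$$
This is at most $R$ when $R$ is large. ∎

**Lemma A.2.** Let $Y$ be the process in (6.2) and let $\zeta=h+\sup_{s\le t}\|Y_s-X_s\|_2$. If $\zeta$ is below a constant depending only on $V$, then every point of $\operatorname{spec}Y_t$ lies within $\zeta^{1/3}$ of $S$.

*Proof.* Put $\varepsilon=\zeta^{1/3}$ and $\nu=\mu_{Y_s}$. The spectrum of $Y_s$ depends continuously on $s$ and equals $S$ at $s=0$. It therefore suffices to prove the following: if it stays within $\varepsilon$ of $S$ on an interval $[0,s_0]\subset[0,t]$, then it stays within $3\varepsilon/4$ there. We treat a right endpoint $\beta$ of $S$. Left endpoints are symmetric.

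By (2.2) and (6.2), for polynomials and hence for all $f\in C^2$,
$$\frac d{ds}\int f\,d\nu=\int(a+e_1)f'\,d\nu+\frac12\iint(f')^{[1]}(1+e_2)\,d\nu\,d\nu,\qquad|e_1|,|e_2|\le Ch. \tag{A.1}$$
Here $e_1(Y_s)$ is the conditional expectation of the drift perturbation $E$ given $Y_s$. The symmetric function $1+e_2$ is the conditional expectation of
$$\big(1-(t_{k+1}-s)\,a^{[1]}(\widetilde X_s\otimes1,1\otimes\widetilde X_s)\big)^2$$
given $Y_s\otimes1$ and $1\otimes Y_s$.

Let $J=(\beta+\varepsilon/4,\beta+\varepsilon]$. The overlap measure couples $\mu$ and $\nu$ at $L_2$-distance at most $\zeta$. Thus $\nu(J)\le p_0:=16\varepsilon^4$.

For $x$ slightly larger than $\beta$, (3.1) and the square root behaviour of $\rho$ give
$$a(x)+G_\mu(x)=a(x)-a(\beta)-(x-\beta)\int\frac{d\mu(z)}{(x-z)(\beta-z)}\le-c\sqrt{x-\beta}.$$
Using the coupling once more, we get for $x\in[\beta+\varepsilon/2,\beta+\varepsilon]$
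$$a(x)+e_1+\int_{J^c}\frac{1+e_2}{x-z}\,d\nu(z)\le-c\sqrt\varepsilon+C\Big(\frac\zeta{\varepsilon^2}+\frac{p_0+h}\varepsilon\Big)\le-v,\qquad v:=\frac c2\sqrt\varepsilon .$$

Let $\xi=\frac4\varepsilon(x-\beta-\varepsilon/2)_+$ on $J$, so that $0\le\xi\le2$, and let $A_n=\int_J\xi^nd\nu$. For $n\ge2$, apply (A.1) to a $C^2$ function that equals $\xi^{n+1}$ on $J$ and vanishes on the rest of the $\varepsilon$-neighbourhood of $S$. This yields
$$A_{n+1}'\le\frac{4(n+1)}\varepsilon\Big(-vA_n+\frac4\varepsilon\sum_{i=0}^{n-1}A_iA_{n-1-i}\Big).$$
We have $A_n\ge A_{n+1}/2$ and $A_{n+1}(0)=0$. The suprema $\bar A_n$ over $[0,s_0]$ therefore satisfy
$$\bar A_{n+1}\le\frac8{v\varepsilon}\sum_{i=0}^{n-1}\bar A_i\bar A_{n-1-i}\quad(n\geq2),\qquad\bar A_0+\bar A_1+\bar A_2\le7p_0 .$$

The partial sums $\Sigma_n=\sum_{i\le n}\bar A_i$ thus obey $\Sigma_{n+1}\le7p_0+\frac8{v\varepsilon}\Sigma_n^2$. Since $p_0/(v\varepsilon)=O(\varepsilon^{5/2})$, induction gives $\Sigma_n\le14p_0$ for all $n$ when $\varepsilon$ is small. The moments of $\xi$ are bounded, so $\xi\le1$ on the spectrum. This means $x\le\beta+3\varepsilon/4$. ∎
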